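# Global Observability Analysis of Saturated Synchronous Machines under Arbitrary Rotor Motion

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether a small probing signal can make the position of a synchronous machine observable when nothing is known about its load or its motion. For the wound-rotor machine with main-flux saturation and position-independent leakage, the answer is yes. The magnetization law may be any $C^2$ diffeomorphism, provided that the currents stay in a compact region where the stator flux locus is a simple regular curve. A suitable probe on the three windings, of arbitrarily small amplitude and rate, then determines the position globally and in finite time, with an error proportional to the flux integration error. The law need not be known if it is analytic, symmetric and magnet-free, the field current is nonzero, and the torque has the sign of the quadrature flux: a probe that is dense in a ball still determines the position and the torque. For machines without a field winding, the answer is no near every nondegenerate operating point. For the unsaturated wound-rotor machine, the flux is computed linearly from seven suitable samples.

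## I. Introduction

A position sensor works however the shaft moves. A sensorless drive, which infers the position from voltages and currents, should ideally offer the same guarantee.

Koteich *et al.* [1], [2] applied the rank criterion of [3] to the unsaturated wound-rotor synchronous machine (WRSM), with the permanent-magnet (PMSM) and reluctance (SyRM) machines as special cases. They expressed a sufficient condition for local observability through an *observability vector*, and proposed high-frequency injection in the field winding to maintain it at standstill. The purpose stated in [2] is to secure observability in all operating conditions.

Global analysis by indistinguishable trajectories was carried out for induction motors in [4]. For the non-salient PMSM, flux coordinates give observers that need no mechanical model and converge when the rotor keeps turning [5], [6]; an unknown resistance is treated in [7]. The observer of [8] is globally exponentially convergent for limited saliency under persistent excitation, which probing enforces when the rotor is motionless. The algebraic observers of [9] require only interval excitation.

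Saturation does not remove the loss of observability at zero stator frequency [10]. It can be included in injection methods through averaging and a magnetic model [11]. In the WRSM, the field winding can also receive an injected carrier [12].

These guarantees depend on the motion to be estimated. The rotor must turn, or satisfy an excitation condition, or be slow compared with the carrier.

The main result of the present work removes this dependence for the WRSM with main-flux saturation. In a region where the stator flux locus is simple and regular, *the position is globally and stably determined as soon as the current, or the flux, has visited a sufficiently fine finite net of a small ball* (Theorem 1). The condition is checked at the terminals, and it can be enforced by an arbitrarily small voltage. The rotor may move in any way, even in reaction to the probe.

Four results complete the analysis:

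- Unknown resistances are also determined, under a condition on the integrated currents (Corollary 1).
- The magnetization law may be unknown, within a class of analytic symmetric laws satisfying a torque sign condition (Theorem 2).
- Without a field winding, no small probe has this property near a nondegenerate operating point, whatever the saliency or saturation (Theorem 3).
- Without saturation, seven suitable samples give the WRSM flux (Theorem 4).

Section II gives the definitions, and Section III the models. Observability is analyzed in Section IV. Section V constructs the probe and the estimators.

## II. Observability theory

### A. Problem statement

The machines considered obey

$$\dot\psi=\mathcal V-\mathfrak R\,\mathcal I,\qquad \psi=\Psi(\theta,\mathcal I),\tag{1}$$

where $\mathcal V$ and $\mathcal I$ are the measured voltages and currents, $\psi$ is the flux, $\mathfrak R$ is the constant resistance matrix, and $\theta\in\mathbb R/2\pi\mathbb Z$ is the electrical position.

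A *trajectory* on an interval $\mathcal J$ is a pair of continuous functions $(\theta,\mathcal I)$ satisfying (1) in integral form. No mechanical equation is imposed, since every $C^2$ motion is produced by some load torque. The problem is to find $\theta$, and hence the speed wherever it exists, without knowing the initial flux.

The plane is identified with $\mathbb C$, with $a\cdot b=\operatorname{Re}(\bar ab)$. Throughout, $z=e^{j\theta}$ and $\tilde z=e^{j\tilde\theta}$. The indices $d,q$ denote the real and imaginary parts of rotor-frame quantities; in particular $i_d+ji_q=\bar zi$ for the stator current $i$. The indices $s,f$ denote the stator and field components of a vector of $\mathbb C\times\mathbb R=\mathbb R^3$.

### B. Definitions

*a) Indistinguishability.* Two trajectories are indistinguishable if they have the same $\mathcal V$ and $\mathcal I$. The second one, marked by a tilde, may have a different flux map $\tilde\Psi$. Set

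$$D=\Psi(\theta,\mathcal I)-\tilde\Psi(\tilde\theta,\mathcal I),\qquad Z_b=\{(\theta,\tilde\theta,\mathcal I):D=b\}.\tag{2}$$

By (1), two trajectories with equal currents and resistances are indistinguishable exactly when $D$ is constant in time.

*b) Scan.* The *probed variable* $y$ is either the current $\mathcal I$ or the flux $\Psi(\theta,\mathcal I)$. All statements hold for both choices. For a three-winding machine, a set $S$ of instants is an *$(\varepsilon,\eta)$-scan* if some closed ball of radius $\varepsilon$ in $\mathbb R^3$ has each of its points within distance $\eta$ of a point of $y(S)$.

The order and timing of the instants play no role. The definition is invariant under translation of $y$, so a flux scan can be recognized from $\int(\mathcal V-\mathfrak R\mathcal I)\,dt$.

*c) Thin set.* A subset of a manifold is *thin* if it is covered by countably many sets $F(N)$, where $F$ is a $C^1$ map on a three-dimensional manifold and $N$ is a closed subset of that manifold with empty interior. A set parametrized in a $C^1$ way by two real variables is thin.

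### C. Images of thin sets

**Lemma 1.** *The image of a thin set under a $C^1$ map $y$ into $\mathbb R^3$ contains no ball.*

*Proof.* Let $G=y\circ F$. By Sard's theorem for $C^1$ maps between equal dimensions [13], the critical values of $G$ have measure zero. They therefore form a countable union of compact nowhere dense sets.

The regular points in $N$ are covered by countably many compact subsets of $N$, each lying in an open set on which $G$ is a diffeomorphism. Their images are also compact and nowhere dense. Baire's theorem concludes the proof. ∎

## III. Synchronous machine model

### A. Saturated WRSM

The WRSM has currents $\mathcal I=(i,i_f)$ and resistances $R_s,R_f$. The usual main-flux description of saturation is used (see, e.g., [14]), with sinusoidal windings and no dampers. With the field quantities referred to the stator,

$$\Psi(\theta,\mathcal I)=\Lambda(\mathcal I)+(\phi,\,u_d),\qquad \phi=zu,\qquad u=m(\bar zi+i_f).\tag{3}$$

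Here $\phi$ and $u$ are the main flux in the stator and rotor frames, and the leakage flux $\Lambda$ is any $C^1$ map. The *magnetization law* $m$ is any $C^2$ diffeomorphism of the plane, with inverse $g=g_d+jg_q$. It accounts for saliency, saturation and cross-saturation.

Up to a positive constant, the torque is

$$T=\operatorname{Im}(\bar\phi\, i)=i_fu_q+\operatorname{Im}\big(\bar u\,g(u)\big).\tag{4}$$

The two terms are the excitation torque and the reluctance torque.

### B. Operating region

The currents are assumed to stay in a compact set $K\subset\mathbb R^3$. For a known law, the following hypothesis is used.

**(H1)** For every $\mathcal I\in K$, the closed plane curve $\theta\mapsto\phi(\theta,\mathcal I)$ is injective and has a nonvanishing derivative.

Up to translation, this curve is the stator flux locus. Hypothesis (H1) says that the position could be read off if the stator flux were known. By compactness, it gives $\kappa>0$ such that

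$$|\phi(\theta,\mathcal I)-\phi(\tilde\theta,\mathcal I)|\ge\kappa|z-\tilde z|\qquad(\mathcal I\in K).\tag{5}$$

For an unknown law, (H1) is replaced by the next hypothesis.

**(H2)** The law $m$ is real-analytic, $m(0)=0$, and $m(\bar\mu)=\overline{m(\mu)}$. For all $\theta$ and all $\mathcal I\in K$, one has $i_f\ne0$ and $\operatorname{sign}T=\operatorname{sign}u_q$.

Such a rotor carries no magnet and is symmetric about its $d$-axis. The sign condition holds when $i_f>0$ and the excitation torque dominates the reluctance torque.

For a non-salient law $m(\mu)=\ell(|\mu|^2)\mu$ with $\ell>0$, one has $\phi=m(i+i_fz)$ and $T=i_fu_q$. If $i_f>0$ on $K$, then (H1) holds however strong the saturation is, and (H2) holds when $\ell$ is analytic.

### C. Unsaturated WRSM

In the units of [1], with $L_\delta=L_d-L_q$ and $M_f>0$,

$$\psi_s=L_qi+\rho z,\qquad \psi_f=L_fi_f+M_fi_d,\qquad \rho=L_\delta i_d+M_fi_f,\tag{6}$$

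where $\rho z$ is the active flux [15]. This is a case of (3), with $m(a+jb)=L_da+jL_qb$, once $i_f$ is multiplied by $M_f/L_d$ and $\psi_f,v_f$ are divided by that ratio.

Here $T=\rho i_q$ and $u_q=L_qi_q$. Both hypotheses hold if $M_fi_f>|L_\delta i|$ on $K$, because $\rho$ is then positive for every $\theta$. This inequality is the counterpart of the saliency assumption of [8].

### D. Other synchronous machines

The PMSM and the SyRM have $\mathcal I=i\in\mathbb R^2$. Their flux map may be any $C^2$ map into $\mathbb R^2$, so that saturation and space harmonics are both allowed. A current $i_0$ is *nondegenerate* if, for every $\theta$, the incremental inductance $\partial_i\Psi(\theta,i_0)$ is positive definite and $\partial_\theta\Psi(\theta,i_0)\ne0$.

In the unsaturated model with magnet flux $\psi_r$,

$$\partial_\theta\Psi=jz\,\overline{\Psi_{\mathcal O}},\qquad \Psi_{\mathcal O}=\psi_r+L_\delta\bar zi,$$

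and $\Psi_{\mathcal O}$ is the observability vector of [1]. Every current with $|L_\delta i_0|\ne\psi_r$ is then nondegenerate.

## IV. Synchronous machine observability

For a known machine, two indistinguishable motions are the endpoints of a chord of the curve $\theta\mapsto\Psi(\theta,\mathcal I)$. The chord vector stays fixed while the current deforms the curve.

Two sliding endpoints can preserve a chord vector in the plane. In space they must satisfy three equations. This count, familiar from Whitney's embedding argument, says nothing about a particular machine, whose equations might be dependent. The next two lemmas exclude such a dependence for every law, for chords and tangents with a nonzero stator component.

### A. Chords and tangents of the flux locus

Consider two machines (3) with the same $\Lambda$ and with laws $m,\tilde m$. At a point of $Z_b$,

$$zu-\tilde z\tilde u=b_s,\qquad u_d-\tilde u_d=b_f.\tag{7}$$

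The common stator current is $z(g(u)-i_f)=\tilde z(\tilde g(\tilde u)-i_f)$. If $w=z/\tilde z\neq1$, it follows that

$$i_f=f:=\frac{w\,g(u)-\tilde g(\tilde u)}{w-1},\qquad i=z\big(g(u)-f\big).\tag{8}$$

With $\operatorname{Re}f$ in place of $f$, these formulas express $\mathcal I$ as a $C^1$ function of $(z,\tilde z,u,\tilde u)$. Moreover, $f$ must be real. Since $\bar w=1/w$, this is equivalent to

$$w(A-B)+\bar A-\bar B=0,\qquad A=g(u),\quad B=\overline{\tilde g(\tilde u)}.\tag{9}$$

**Lemma 2.** *For any two laws, and any $b$ with $b_s\ne0$, the set $Z_b\cap\{z\ne\tilde z\}$ is thin.*

*Proof.* By (7), the triangle with vertices $0,\phi,b_s$ has sides $r=|u|$, $\tilde r=|\tilde u|$ and $\gamma=|b_s|>0$.

*Flat triangles.* Let $\phi=\lambda b_s$ with $\lambda$ real. Then $u=\lambda b_s/z$ and $\tilde u=(\lambda-1)b_s/\tilde z$, so (8) parametrizes these points by $(\lambda,\theta,\tilde\theta)$. The second equation of (7) becomes

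$$\lambda\, b_s\cdot(z-\tilde z)+b_s\cdot\tilde z=b_f.$$

The coefficient of $\lambda$ vanishes on no open set. The solution set is thus closed with empty interior, and this part of $Z_b$ is thin.

*Proper triangles.* Write $u=a+js$ and $\tilde u=a-b_f+j\tilde s$. The triangle is proper when

$$\Delta=\big[(\tilde r+\gamma)^2-r^2\big]\big[r^2-(\tilde r-\gamma)^2\big]>0.$$

For each of its two orientations, $\phi$ is a smooth function of $(a,s,\tilde s)$. So are $z=\phi/u$ and $\tilde z=(\phi-b_s)/\tilde u$. The law of cosines and Heron's formula, applied to $\phi\,\overline{(\phi-b_s)}=wu\bar{\tilde u}$, give

$$w=\frac{r^2+\tilde r^2-\gamma^2\pm j\sqrt\Delta}{2u\bar{\tilde u}}.\tag{10}$$

Fix the sign. By (8), it suffices to show that (9) cannot hold on an open box of parameters $(a,s,\tilde s)$ on which $\Delta>0$ and $w\neq1$.

Suppose that it does. Fix $a$, and choose three values of $\tilde s$ in the box with $\tilde r_1<\tilde r_2<\tilde r_3$. Then there are constants $B_k$ such that, for $s$ in an interval,

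$$w_k(s)A(s)+\bar A(s)=w_k(s)B_k+\bar B_k,\qquad k=1,2,3.\tag{11}$$

Each $\Delta_k$ is a polynomial in $s$, because $r^2=a^2+s^2$. Since $|a|\le r<\tilde r_k+\gamma$, the number

$$s_k=\sqrt{(\tilde r_k+\gamma)^2-a^2}$$

is positive. It is a simple zero of $\Delta_k$: the first factor is $s_k^2-s^2$, and the second equals $4\tilde r_k\gamma>0$ at $s_k$. It is not a zero of $\Delta_l$ for $l<k$, because $\tilde r_k+\gamma>|\tilde r_l\pm\gamma|$.

Let $\mathbb F_k=\mathbb C(s,\sqrt{\Delta_1},\dots,\sqrt{\Delta_k})$, regarded as a field of meromorphic germs at a point of the interval. Continue these germs in the complex $s$-plane along a path to a small circle about $s_k$, once around it, and back, avoiding all zeros of $\Delta_1\Delta_2\Delta_3$. Every element of $\mathbb F_{k-1}$ returns to itself, whereas $\sqrt{\Delta_k}$ changes sign. By (10), therefore,

$$w_k\in\mathbb F_k\setminus\mathbb F_{k-1}.$$

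In particular $w_1\ne w_2$. The first two equations of (11) can thus be solved for $A$ and $\bar A$, which agree with elements of $\mathbb F_2$ outside a discrete set. The function $A(s)=g(a+js)$ is injective, so $A-B_3$ is a nonzero element of $\mathbb F_2$. The third equation now gives

$$w_3=\frac{\bar B_3-\bar A}{A-B_3}\in\mathbb F_2,$$

a contradiction. ∎

A linear error bound also requires the limiting case of vanishingly short chords.

**Lemma 3.** *For any law, and any $e\in\mathbb R^3$ with $e_s\ne0$, the set $Z'_e=\{(\theta,\mathcal I):\partial_\theta\Psi\in\mathbb Re\}$ is thin.*

*Proof.* Let $\partial_\theta\Psi=\lambda e$, $v=\bar ze_s$ and $u'=\partial_\theta u$. By (3), $u'=\lambda v-ju$ and $u'_d=\lambda e_f$. Hence

$$\lambda(e_f-v_d)=u_q,\qquad u'_q=\lambda v_q-u_d.$$

Differentiation of $g(u)=\bar zi+i_f$ with respect to $\theta$ gives

$$g'(u)\,u'=-j\big(g(u)-i_f\big),\tag{12}$$

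where $g'$ is the real Jacobian of $g$.

If $v_d=e_f$, then $\theta$ takes at most two values and $u_q=0$. These points are parametrized by $(u_d,i_f)$, so they form a thin set.

If $v_d\ne e_f$, then $\lambda$ and $u'$ are smooth functions of $(\theta,u)$. The imaginary part of (12) makes $i_f$, and then $i$, a $C^1$ function of $(\theta,u)$. With $(\alpha,\beta)=\nabla g_d(u)$, the real part of (12) reads

$$u_q(\alpha e_f+\beta v_q)=(g_q+\beta u_d)(e_f-v_d).\tag{13}$$

Suppose that (13) holds on an open box of parameters $(\theta,u)$. The functions $1,v_d,v_q$ of $\theta$ are linearly independent on every interval. Hence $u_q\beta=0$ and $g_q+\beta u_d=0$. It follows that $g_q$ vanishes on an open set, which is impossible for a diffeomorphism. The closed set defined by (13) therefore has empty interior. ∎

### B. WRSM observability conditions

In this subsection the law is known, so that $\tilde\Psi=\Psi$.

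**Theorem 1.** *Let the machine (3) satisfy (H1) on the compact set $K$. For every $\varepsilon>0$ there are $\eta>0$ and $C>0$ with the following property. Let $\theta,\tilde\theta$ be arbitrary angle functions on a set $\mathcal J$ of instants, let $\mathcal I:\mathcal J\to K$, and suppose that $\mathcal J$ contains an $(\varepsilon,\eta)$-scan. Then, for every $b\in\mathbb R^3$,*

$$|b|+\sup_{\mathcal J}|z-\tilde z|\le C\,\sup_{\mathcal J}|D-b|.\tag{14}$$

*In particular, a trajectory with currents in $K$ that contains such a scan is distinguishable from every other trajectory of the machine.*

*Proof.* It suffices to find $\eta$ and $C_0$ such that $|b|\le C_0\sup|D-b|$. Indeed, (5) then gives

$$\kappa|z-\tilde z|\le|D|\le(C_0+1)\sup|D-b|.$$

Suppose that no such constants exist. For each $n\ge2$, there are then functions with an $(\varepsilon,1/n)$-scan, and a vector $b_n\ne0$, such that

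$$\sup|D_n-b_n|<|b_n|/n.$$

Since $D$ and $y$ are bounded for currents in $K$, the vectors $b_n$ and the centers of the scanned balls are bounded. Pass to a subsequence along which $b_n\to b$, $b_n/|b_n|\to e$, and the balls converge to a ball $\mathcal B$ of radius $\varepsilon$.

Let $p\in\mathcal B$. Choose an instant of the $n$-th scan so that the corresponding values of $y$ tend to $p$. Along a further subsequence, the values $(\theta_n,\tilde\theta_n,\mathcal I_n)$ at these instants converge to some $(\theta,\tilde\theta,\mathcal I)$, with $\mathcal I\in K$ and $y(\theta,\mathcal I)=p$. The vectors $b$ and $e$ do not depend on $p$.

*Case $b\ne0$.* The limit point belongs to $Z_b$. Hence $z\ne\tilde z$, and $b_s\ne0$ by (H1). Since $p$ was arbitrary, $\mathcal B\subset y(Z_b\cap\{z\ne\tilde z\})$. This contradicts Lemmas 1 and 2.

*Case $b=0$.* Choose real representatives with $|\theta_n-\tilde\theta_n|\le\pi$. By (5) and $|D_n|\le2|b_n|$, the numbers $\lambda_n=(\theta_n-\tilde\theta_n)/|b_n|$ are bounded, and may be assumed to converge to some $\lambda$. Passing to the limit in

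$$\frac{D_n}{|b_n|}=\lambda_n\int_0^1\partial_\theta\Psi\big(\tilde\theta_n+\tau(\theta_n-\tilde\theta_n),\mathcal I_n\big)\,d\tau$$

gives $e=\lambda\,\partial_\theta\Psi(\theta,\mathcal I)$. Thus $\lambda\ne0$, and $e_s\ne0$ by (H1). Hence $\mathcal B\subset y(Z'_e)$, which contradicts Lemmas 1 and 3.

For the last assertion, take for $b$ the constant value of $D$. ∎

The constants depend only on the machine, $K$ and $\varepsilon$. They do not depend on the speed, the load or the duration of the scan.

The resistances can be treated as unknowns too. Let $Q=(Q_s,Q_f)$ be a primitive of $\mathcal I$. For indistinguishable trajectories with resistances $\mathfrak R$ and $\tilde{\mathfrak R}$, the quantity $D+(\mathfrak R-\tilde{\mathfrak R})Q$ is constant.

**Corollary 1.** *In the setting of Theorem 1, let $S_1,S_2$ be $(\varepsilon,\eta)$-scans and let $t_k\in S_k$. Assume that*

$$\sigma=\min\big(|Q_s(t_2)-Q_s(t_1)|,\ |Q_f(t_2)-Q_f(t_1)|\big)>0$$

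*and that $|Q-Q(t_k)|\le\sigma/(4C)$ on $S_k$. If $|D+(\mathfrak R-\tilde{\mathfrak R})Q-b|\le\nu$ on $\mathcal J$ for some $b$, then*

$$\Delta R:=\max\big(|R_s-\tilde R_s|,|R_f-\tilde R_f|\big)\le 4C\nu/\sigma.$$

*In particular, indistinguishable trajectories then have the same resistances and the same position.*

*Proof.* Apply (14) on $S_k$ with $b_k=b-(\mathfrak R-\tilde{\mathfrak R})Q(t_k)$. This gives $|b_k|\le C\nu+\sigma\Delta R/4$. Hence

$$\sigma\Delta R\le|b_1-b_2|\le2C\nu+\sigma\Delta R/2,$$

which is the stated bound. If $\nu=0$, the resistances agree and Theorem 1 applies. ∎

The condition on $Q$ holds on a long enough window if scans of bounded duration recur and both $i$ and $i_f$ have nonzero time averages. This covers probing under load at standstill.

### C. WRSM with an unknown magnetization law

The two machines now have different laws. They share the leakage map, the turns ratio and the resistances.

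**Lemma 4.** *Let $m$ and $\tilde m$ satisfy (H2). If $b\ne0$, then $Z_b\cap\{\mathcal I\in K\}$ is thin. If $b=0$, then $z=\tilde z$ on this set.*

*Proof. Case $b_s\ne0$.* Lemma 2 covers the points with $z\ne\tilde z$. If $z=\tilde z$, then (7) gives $b_s\cdot z=b_f$, which leaves at most two positions. For each of them, the current satisfies

$$(m-\tilde m)(\bar zi+i_f)=\bar zb_s.$$

This equation is analytic on $\mathbb R^3$ and fails at $\mathcal I=0$. Its solution set thus has empty interior.

*Case $b_s=0$, $b_f\ne0$.* By (7), $\tilde u=wu$, and $(u,\tilde u)$ belongs to

$$\Sigma=\{(u,\tilde u):|u|=|\tilde u|,\ u_d-\tilde u_d=b_f\}.$$

This is a connected analytic surface, parametrized by $u=(b_f+js)/(1-w)$ and $\tilde u=wu$, with $s\in\mathbb R$, $|w|=1$, $w\ne1$. By (8), the points of $Z_b$ are parametrized by $\theta$ and a point of $\Sigma$ at which $f$ is real. The function $f$ is analytic on $\Sigma$. If $\operatorname{Im}f\not\equiv0$, then $Z_b$ is thin.

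Suppose instead that $f$ is real on all of $\Sigma$. Its definition gives $w(g(u)-f)=\tilde g(\tilde u)-f$, that is,

$$\bar u\big(g(u)-f\big)=\bar{\tilde u}\big(\tilde g(\tilde u)-f\big).\tag{15}$$

The real part of (15) is

$$b_ff=u\cdot g(u)-\tilde u\cdot\tilde g(\tilde u).$$

The reflection $(u,\tilde u)\mapsto(u,\bar{\tilde u})$ preserves $\Sigma$. By the last formula and the symmetry of $\tilde g$, it also preserves $f$. It thus leaves the left side of (15) unchanged and conjugates the right side. Both sides are therefore real.

At a point of $Z_b$, the left side equals $\bar\phi i$, so $T=0$. If $\mathcal I\in K$, then (H2) gives $u_q=0$. This equation defines a proper analytic subset of $\Sigma$, and thinness follows.

*Case $b=0$.* The two machines have the same $\phi$ and $i$, hence the same torque. By (H2), $u_q$ and $\tilde u_q$ have the same sign. Since $|u|=|\tilde u|$ and $u_d=\tilde u_d$, it follows that $u=\tilde u$. If $u\ne0$, then (7) gives $z=\tilde z$. If $u=0$, then $i=-i_fz=-i_f\tilde z$ with $i_f\ne0$, and again $z=\tilde z$. ∎

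**Theorem 2.** *(a) Let $\mathcal M$ be a family of laws satisfying (H2) on $K$, compact for locally uniform convergence. For all $\varepsilon,\delta>0$ there is $\eta>0$ with the following property. For any $m,\tilde m\in\mathcal M$, any two motions, and currents in $K$, if $\mathcal J$ contains an $(\varepsilon,\eta)$-scan and $\sup_{\mathcal J}|D-b|\le\eta$, then*

$$|b|+\sup_{\mathcal J}|z-\tilde z|\le\delta.$$

*(b) Let two machines with any laws satisfying (H2), and with the same leakage, turns ratio and resistances, have indistinguishable trajectories with currents in $K$. If the values of $y$ are dense in some ball, then their positions, fluxes and torques coincide at all times.*

*Proof.* Suppose that (a) fails for $\eta=1/n$, for every $n$. Along a subsequence, the two laws converge in $\mathcal M$, the vectors $b_n$ converge to some $b$, and the scanned balls converge to a ball $\mathcal B$. The flux maps converge uniformly for currents in $K$. As in the proof of Theorem 1, $\mathcal B\subset y(Z_b\cap\{\mathcal I\in K\})$ for the limit laws. Lemmas 1 and 4 force $b=0$.

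Consequently $D_n\to0$ uniformly, while for large $n$ there are instants with $|z_n-\tilde z_n|\ge\delta/2$. A limit point of the corresponding triples lies in $Z_0$, with $\mathcal I\in K$ and $z\ne\tilde z$. This contradicts Lemma 4.

For (b), apply (a) to $\mathcal M=\{m,\tilde m\}$, with $b$ the constant value of $D$, and let $\delta\to0$. Then $z=\tilde z$ and $D=0$. The torques agree by (4). ∎

By Kronecker's theorem, the density condition holds on $[0,\infty)$ for

$$y(t)=y_0+\varepsilon(\sin\nu_1t,\ \sin\nu_2t,\ \sin\nu_3t)$$

with rationally independent frequencies, however low they are.

In (b), equality of the resistances need not be assumed if $i$ and $i_f$ have nonzero time averages on $[0,\infty)$. It follows from the boundedness of $D$, since $Q_s$ and $Q_f$ are then unbounded. The theorem does not assert that the law itself is identified.

### D. Observability of the other synchronous machines

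For constant currents, the loss of PMSM observability under an arbitrary magnetic model is known from [10]. When the motion is unknown, an ambiguity persists under every small probe.

**Theorem 3.** *Consider a machine of Section III-D, a nondegenerate current $i_0$, and any position $\theta_0$. There are a neighborhood $U$ of $y(\theta_0,i_0)$ and constants $c_1,C_1>0$ such that every $C^1$ signal $y:\mathcal J\to U$ is realized by a trajectory indistinguishable from a second one, with*

$$|z-\tilde z|\ge c_1,\qquad |\dot\theta|+|\dot{\tilde\theta}|\le C_1|\dot y|\qquad\text{on }\mathcal J.$$

*Both trajectories are memoryless functions of $y$. The conclusion thus also holds when $y$ is generated by feedback, as long as it stays in $U$.*

*Proof.* Let $H(\theta)$ be the identity matrix if $y=i$, and $\partial_i\Psi(\theta,i_0)$ if $y=\psi$. Put

$$v(\theta)=H(\theta)^{-1}\partial_\theta\Psi(\theta,i_0),\qquad v_0=v(\theta_0).$$

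Suppose that $v(\theta)=\lambda(\theta)v_0$ for every $\theta$. Then $\lambda$ never vanishes, and neither does

$$\partial_\theta(v_0\cdot\Psi)=\lambda\; v_0\cdot Hv_0.$$

This is impossible for a periodic function. Hence there is $\tilde\theta_0$ such that $v(\tilde\theta_0)$ and $v_0$ are linearly independent.

Consider the map $G:(\theta,\tilde\theta,i)\mapsto(y,D)\in\mathbb R^4$ near $(\theta_0,\tilde\theta_0,i_0)$. A vector in the kernel of its differential satisfies

$$v_0\,d\theta=v(\tilde\theta_0)\,d\tilde\theta,$$

together with $di=0$ if $y=i$, or $di=-v_0\,d\theta$ if $y=\psi$. The kernel is therefore trivial, and $G$ is a local diffeomorphism.

Let $b=D(\theta_0,\tilde\theta_0,i_0)$ and set $(\theta,\tilde\theta,i)(t)=G^{-1}(y(t),b)$. Then $D\equiv b$, so the two trajectories have the same voltage. Both inequalities hold once $U$ is small enough. ∎

The ambiguous motions need not be fast. If the speed is only known to be at most $\bar\omega$, every probe within $U$ with $|\dot y|\le\bar\omega/C_1$ fails. Small probes must therefore exceed a minimum rate in these machines, whereas Theorem 1 imposes no such rate on the WRSM.

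## V. Probing and estimation

### A. A small and slow probe

Fix $\varepsilon>0$, the corresponding $\eta$, and any step $\tau>0$. Let $y^*$ be a flux command with values in a given bounded set. Partition this set into $M$ cells of diameter at most $\eta/2$. Choose points $p_1,\dots,p_n$ forming an $\eta/2$-net of the ball $\{|p|\le\varepsilon\}$.

Give each cell its own counter. When $y^*(k\tau)$ lies in a cell, let $P(k\tau)$ be the next point $p_l$ for that cell, in cyclic order. Interpolate $P$ linearly. The rule is causal if the command is known one step ahead, and

$$|P|\le\varepsilon,\qquad |\dot P|\le2\varepsilon/\tau.$$

Among any $Mn$ consecutive sampling instants, some cell is visited at least $n$ times. These visits form an $(\varepsilon,\eta)$-scan for $y^*+P$, with the ball centered at any point of that cell.

For an absolutely continuous command, the voltage

$$\mathcal V=\mathfrak R\mathcal I+\dot y^*+\dot P$$

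gives $\psi=y^*+P+\text{const}$ for every rotor motion. Every window of length $Mn\tau$ thus contains a scan, and Theorem 1 applies as long as the currents stay in $K$. Both $\varepsilon$ and $1/\tau$ may be arbitrarily small.

### B. Position estimator

Assume (H1), and take a compact window starting at $t_0$, with currents in $K$, that contains a scan. Let $\mathcal E(t)$ be a measurement of $\int_{t_0}^t(\mathcal V-\mathfrak R\mathcal I)$ with error at most $\nu$. Choose $\hat\psi_0\in\mathbb R^3$ minimizing

$$\sup_t\ \min_\vartheta\ \big|\Psi(\vartheta,\mathcal I(t))-\mathcal E(t)-\hat\psi_0\big|,$$

and let $\hat\theta(t)$ attain the inner minimum. The cost is continuous and coercive in $\hat\psi_0$, so a minimizer exists.

The true initial flux has cost at most $\nu$. Taking $\tilde\theta=\hat\theta$ and $b=\psi(t_0)-\hat\psi_0$ therefore gives $|D-b|\le2\nu$. By (14),

$$\big|e^{j\hat\theta(t)}-e^{j\theta(t)}\big|\le2C\nu$$

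throughout the window. The estimate is exact when $\nu=0$, and a moving window gives a bound that does not grow with time.

### C. Seven samples for the unsaturated WRSM

For the model (6), both the probe and the estimator can be made explicit. Let $\mathcal E(t)=\int_{t_1}^t(\mathcal V-\mathfrak R\mathcal I)$, and define the measured signals

$$X=\mathcal E_s-L_qi,\qquad Y=(\mathcal E_f-L_fi_f)/M_f,\qquad W=L_\delta Y+M_fi_f.$$

With the unknown constants $\xi=\psi_s(t_1)$ and $\zeta=\psi_f(t_1)/M_f$,

$$\rho z=X+\xi,\qquad i_d=Y+\zeta,\qquad \rho=W+L_\delta\zeta.$$

The identities $|\rho z|^2=\rho^2$ and $(\rho z)\cdot i=\rho i_d$ become

$$\begin{aligned}2X\cdot\xi-2L_\delta W\zeta+k_1&=W^2-|X|^2,\\ i\cdot\xi-(W+L_\delta Y)\zeta+k_2&=WY-X\cdot i,\end{aligned}\tag{16}$$

where $k_1=|\xi|^2-L_\delta^2\zeta^2$ and $k_2=-L_\delta\zeta^2$. Treating $k_1,k_2$ as free unknowns makes (16) linear. This device is standard in PMSM observers [9]. Here the rank of the system can be guaranteed by the currents alone.

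**Theorem 4.** *Consider the model (6) and seven instants $t_1,\dots,t_7$. Suppose that five of them have the same stator current and distinct field currents, and that the seven stator currents are not collinear. Then, for every rotor motion, the fourteen equations (16) determine $(\xi,\zeta,k_1,k_2)$ uniquely. For given currents, the smallest singular value of the system has a positive lower bound independent of the motion. At every time at which $\rho\ne0$,*

$$e^{j\theta}=\frac{X+\xi}{W+L_\delta\zeta}.$$

*Proof.* Let $(e,h,k_1,k_2)\in\mathbb C\times\mathbb R^3$ solve the homogeneous system. The signals $X,Y,W$ differ from $\rho z,i_d,\rho$ by constants. Hence each of the quantities

$$\rho\,(z\cdot e-L_\delta h),\qquad i\cdot e-(\rho+L_\delta i_d)h\tag{17}$$

takes a single value at the seven instants.

Suppose that $h\ne0$. At the five instants with a common stator current, $\rho+L_\delta i_d$ equals a constant $k$. Then $\rho=(k+M_fi_f)/2$ takes five distinct values. Since also $\rho=k-L_\delta\,i\cdot z$, one has $L_\delta i\ne0$, and the five positions are distinct.

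The trigonometric polynomial

$$(k-L_\delta\,i\cdot z)(z\cdot e-L_\delta h)$$

has degree at most two and takes the same value at five distinct angles. It is therefore constant. Its first factor has degree one, and degrees of nonzero real trigonometric polynomials add, so its second factor vanishes identically. This gives $L_\delta h=0$, a contradiction.

Thus $h=0$. By (17), $i\cdot e$ is constant on a non-collinear set, so $e=0$, and then $k_1=k_2=0$.

For given currents, the matrix of the system depends continuously on the seven positions, which range over a compact torus. This gives the lower bound. ∎

### D. Injection in the field winding alone

The stator excursions in Theorem 4 cannot be omitted. In (6), let $i=i_0>0$ be real and constant, with $M_fi_f>|L_\delta|i_0$. Then

$$\Psi(\theta,\mathcal I)-\Psi(-\theta,\mathcal I)=(2j\rho\sin\theta,\ 0).$$

At a small angle $\theta_0\neq0$, the derivative $\partial_\theta(\rho\sin\theta)$ is nonzero. The implicit function theorem gives a function $\Theta(i_f)$, equal to $\theta_0$ at the nominal field current, along which $\rho\sin\theta$ is constant.

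For any sufficiently small field-current injection, of any frequency, the motions $\Theta(i_f(t))$ and $-\Theta(i_f(t))$ are thus indistinguishable, and their torques are opposite. This is consistent with [1], whose result is local and treats the load torque as given.

## VI. Conclusions

The field winding changes what can be guaranteed about a sensorless drive. In a WRSM with main-flux saturation, operating where the stator flux locus is simple and regular, an arbitrarily small and slow probe determines the position for every rotor motion. Under the analyticity, symmetry and sign conditions (H2), a dense probe does so without knowledge of the magnetization law. Without a field winding, every small probe near a nondegenerate operating point admits two indistinguishable motions.

For saturated machines, the scan resolution and the error constant are obtained by compactness, and no numerical values are claimed. The positive results do not cover damper windings, hysteresis or space harmonics. They concern estimation; the stability of a particular control loop requires a separate analysis.
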